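# The Full Spectrum and the Onset of the Exponential Tail in the M/M/1/K Processor Shared Queue

Claude

*Autonomous unpublished manuscript*

---

The sojourn time density in the $M/M/1$ processor shared queue with capacity $K$ is a sum of $K$ exponentials. Zhen and Knessl used formal matching to find the first terms of the large $K$ expansion of the $j$th decay rate, with $j$ fixed. We treat the whole spectrum, with proofs. When the traffic intensity $\rho$ is bounded above, an equation involving one confluent hypergeometric function gives every eigenvalue to any order in $1/K$, and a suitable truncation gives an exponentially small error. We obtain an elementary rule, uniform in $\rho$, for the interior of the spectrum, and complete Airy expansions near its ends. For $\rho$ in a compact subset of $(0,\infty)$ we also determine how large time must be for the smallest eigenvalue to dominate the unconditional density. For fixed $\rho<1$ the threshold is $\pi K^{3/2}/(2\sqrt\rho)$, and not of the previously predicted order $K^{4/3}$.

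---

## 1 Introduction

Under processor sharing (PS), a server divides its effort equally among the customers present. The discipline models time-shared computers and links whose bandwidth is shared by concurrent flows. Its main performance measure is the sojourn time of a tagged customer.

In the $M/M/1$-PS queue with infinite capacity and traffic intensity $\rho<1$, the sojourn time has a tail of the form $Ct^{-5/6}\exp(-at-bt^{1/3})$. This law goes back to Pollaczek [4] and Flatto [5], who studied the equivalent problem for service in random order. Guillemin and Boyer [6] showed that the model is diagonalized by Pollaczek polynomials.

If at most $K$ customers are admitted, the spectrum consists of $K$ decay rates $\nu_0<\dots<\nu_{K-1}$. Knessl [3] approximated the sojourn time distribution for $\rho$ near or above 1. Zhen and Knessl [2] found its Laplace transform and expanded $\nu_0$ for large $K$. In [1], the work closest to ours, they expanded $\nu_j$ and its eigenvector for fixed $j$, separately for $\rho<1$, $\rho>1$ and $\rho-1=O(K^{-2/3})$. Those derivations assume the form of the series and the validity of matching.

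Two questions are left open in [1]. One is the behavior of the eigenvalues of large index. The other is how large $t$ must be before $\nu_0$ governs the density; the prediction made there is that $t\gg K^{4/3}$ suffices.

We prove the eigenvalue expansions of [1], extend them, and answer both questions.

- For $\rho$ bounded above, Theorem 1 gives all $K$ eigenvalues with error $O(K^{-M})$ for any $M$, and even $O(e^{-cK})$. It also gives one expansion for all eigenvectors, valid as the number $n$ of other customers becomes large.
- Theorems 2 and 3 give explicit forms in the interior and at the ends of the spectrum. The three Airy expansions of [1] become a single expansion to all orders, and we compute a further term for fixed $\rho\ne1$.
- For $\rho$ in a compact subset of $(0,\infty)$, Theorem 4 gives a necessary and sufficient condition on $t$ for $\nu_0$ to dominate the unconditional density. The prediction $t\gg K^{4/3}$ fails whenever $(1-\rho)K^{2/3}\to+\infty$.
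- For fixed $\rho<1$, Theorem 5 shows that the density follows the infinite capacity density until a Gaussian cutoff at time $\pi K^{3/2}/(2\sqrt\rho)$.

The asymptotics of Pollaczek polynomials have their own literature. Bo Rui and Wong [7] obtained Airy expansions near the extreme zeros, Zhou and Zhao [8] used the Riemann–Hilbert method, and Huang and Wong [9] treated the associated polynomials. These works approximate the polynomials region by region. We use one approximant throughout, namely a Coulomb wave function. The analogy with the Coulomb problem is well known (see [10]).

Our expansion is generated by Bleistein's integration by parts [11]. The coalescing saddle calculation in section 4.3 follows [2] and [7]. We also use the Posse–Markov–Stieltjes inequalities [12] and Temple's inequality [13].

Section 2 sets up the problem and section 3 states the results. The proofs are in section 4, and section 5 contains a numerical comparison.

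## 2 Statement of the problem

Let the service rate be 1 and the arrival rate be $\rho$. Let $p_n(t)$ be the sojourn time density of a customer who finds $n$ others. As in [1],

$$p_n'=\rho p_{n+1}+\frac{n}{n+1}p_{n-1}-(1+\rho)p_n\quad(0\le n<K),\qquad p_K=p_{K-1},\qquad p_n(0)=\frac1{n+1}.\tag{1}$$

We write this as $\mathbf p'=\mathbf B\mathbf p$, and the eigenvalues of $\mathbf B$ are $-\nu_j$. The unconditional density is $p(t)=Z^{-1}\sum_{n<K}\rho^np_n(t)$, where $Z=\sum_{n<K}\rho^n$. We use the variables

$$s=\sqrt\rho,\quad \nu=1+\rho-2sx=(1-s)^2+s\mu,\quad x=\cos\theta,\quad \kappa=\tfrac12\cot\theta,\quad \lambda=\theta\cot\theta.\tag{2}$$

Thus $\mu=2(1-x)$, and $\theta$ is imaginary when $x>1$. Define $Q_n(x)$ by

$$(n+1)Q_{n+1}=2x(n+1)Q_n-nQ_{n-1},\qquad Q_0=1.\tag{3}$$

These are Pollaczek polynomials (see [6] and [14, §18.35]). They satisfy

$$G(z;x)=\sum_{n\ge0}Q_nz^n=(1-ze^{i\theta})^{-1/2+i\kappa}(1-ze^{-i\theta})^{-1/2-i\kappa},\tag{4}$$

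$$\int_{-1}^1Q_nQ_k\,\omega\,dx=\frac{\delta_{nk}}{n+1},\qquad \omega(x)=\frac{e^{(2\theta-\pi)\kappa}}{\cosh\pi\kappa}.\tag{5}$$

By (1), the eigenvectors are $\phi_j(n)=s^{-n}Q_n(x_j)$ and $\nu_j=1+\rho-2sx_j$, where $x_0(s)>\dots>x_{K-1}(s)$ are the roots of

$$Q_K(x)=sQ_{K-1}(x).\tag{6}$$

We write $\mu_j,\theta_j$ for the corresponding values of $\mu,\theta$. The $x_j$ are the eigenvalues of a symmetric tridiagonal matrix with off-diagonal entries $\frac12\sqrt{n/(n+1)}$ and one nonzero diagonal entry $s/2$. Hence $|x_j|\le1+|s|/2$.

In (6) we allow $s$ to be any real number. Since $Q_n(-x)=(-1)^nQ_n(x)$,

$$x_{K-1-j}(s)=-x_j(-s),\tag{7}$$

so it is enough to find the nonnegative roots.

The Christoffel–Darboux identity for (3) reads

$$D(x):=\sum_{n<K}(n+1)Q_n^2=\frac K2\,(Q_K'Q_{K-1}-Q_{K-1}'Q_K).\tag{8}$$

Let $\Theta(x)=\arg(Q_K+iQ_{K-1})$ be the continuous branch with $\Theta(+\infty)=0$. With arccot taking values in $(0,\pi)$, (8) and parity give

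$$\Theta'=-\frac{2D}{K(Q_K^2+Q_{K-1}^2)},\qquad \Theta(0)=\frac{K\pi}2,\qquad \Theta(x_j)=j\pi+\operatorname{arccot}s.\tag{9}$$

The ratios $R_n=Q_n/Q_{n-1}$ obey $R_{n+1}=2x-n/((n+1)R_n)$. Induction then shows that

$$1=Q_0\le Q_1\le\dots\le Q_K\qquad\text{if }\mu\le1/K.\tag{10}$$

In particular, $\mu_j>1/K$ if $j\ge1$ or $s<1$.

Finally, $\mathbf B$ is self-adjoint for the weights $(n+1)\rho^n$. Therefore

$$p(t)=\sum_jw_je^{-\nu_jt},\qquad w_j=\frac{N_j^2}{ZD_j},\qquad N_j=\sum_{n<K}s^nQ_n(x_j),\qquad D_j=D(x_j).\tag{11}$$

The letters $c$ and $C$ denote positive constants that may change from line to line.

## 3 Summary of results

### 3.1 The whole spectrum

Let $W(m)=e^{i\theta m}\,{}_1F_1(\frac12+i\kappa;1;-2i\theta m)$. This is the entire solution of

$$mW''+W'+(\theta^2m-\lambda)W=0,\qquad W(0)=1,\tag{12}$$

and (12) also defines it at $\theta=0$. With $\ell(u)=\log\frac{\sinh(u/2)}{u/2}$, put

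$$h(u)=\exp\Big\{-\frac\lambda2-\frac{\ell(u-i\theta)+\ell(u+i\theta)}2+\frac\lambda2\int_{-1}^1\ell'(u+i\theta v)\,dv\Big\}.\tag{13}$$

Given a function $f=f_0$ analytic near the segment $[-i\theta,i\theta]$, define numbers $\alpha_k,\beta_k$ and analytic functions $g_k,f_{k+1}$ by

$$f_k=\alpha_k+\beta_ku+(u^2+\theta^2)g_k,\qquad f_{k+1}=-(u^2+\theta^2)g_k'-(u-\lambda)g_k.\tag{14}$$

Then set

$$\Sigma_M[f](m)=\sum_{k<M}m^{-k}\big(\alpha_kW(m)+\beta_kW'(m)\big).\tag{15}$$

For $f=h$ and $f=e^uh$, the $\alpha_k,\beta_k$ are real elementary functions of $x$ alone.

**Theorem 1.** *Fix $\bar s>0$ and let $J=[-\frac12,2+\bar s]$. There is a constant $C=C(\bar s)$ with the following properties.*

*(a) If $x\in J$, $m=n+\frac12$ and $1\le M\le m/C$, then*

$$\big|Q_n(x)-\Sigma_M[h](m)\big|\le(CM/m)^M\big(|W(m)|+|W'(m)|\big).\tag{16}$$

*(b) Let $|s|\le\bar s$, $x_j(s)\ge0$ and $1\le M\le K/C$. Consider the equation*

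$$\arg\Big(\Sigma_M[e^uh](K-\tfrac12)+i\,\Sigma_M[h](K-\tfrac12)\Big)=j\pi+\operatorname{arccot}s,\tag{17}$$

*where the argument is continuous on $J$ and lies within $\pi$ of $K\pi/2$ at $x=0$. This equation has a solution in $J$, and every solution $\hat x\in J$ satisfies $|\hat x-x_j(s)|\le(CM/K)^M$.*

By (7), this covers all $K$ eigenvalues. Fixed $M$ gives the error $O(K^{-M})$, and $M=\lfloor K/(eC)\rfloor$ gives $O(e^{-cK})$. At $x=x_j$, formula (16) describes the eigenvector in its monotone range, through the turning point, and in its oscillatory range.

### 3.2 The interior of the spectrum

For $0<\theta\le\pi/2$ let $L=(K-\frac12)\theta$. When $L>2\kappa$, put

$$P=\sqrt{1-\frac{2\kappa}L},\qquad \Phi=LP-2\kappa\operatorname{artanh}P,\qquad \sigma=\arg\Gamma(\tfrac12+i\kappa)+\kappa\log\frac{e\,\theta}{\kappa\sin\theta}.\tag{18}$$

Here $\arg\Gamma$ is continuous and vanishes at $\kappa=0$. Values at $\kappa=0$ are understood as limits.

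**Theorem 2.** *There are absolute constants $j_0$ and $C$ such that the following holds for all $K$ and all real $s$. If $j\ge j_0$ and $x_j(s)\ge0$, then at $\theta=\theta_j$ we have $L>2\kappa$ and*

$$\Big|\,\Phi+\sigma+\frac\pi4-j\pi-\operatorname{arccot}\frac{s-\cos\theta}{P\sin\theta}\,\Big|\le\frac Cj.\tag{19}$$

*If $a\le j/K\le1-a$ with $a>0$ fixed, then $\theta=\theta_j$ satisfies, uniformly in $s$,*

$$(K-\tfrac12)\theta-\kappa\log(2K\sin\theta)+\arg\Gamma(\tfrac12+i\kappa)+\frac\pi4=j\pi+\operatorname{arccot}\frac{s-\cos\theta}{\sin\theta}+O(K^{-1}).\tag{20}$$

In the range of (20), the spectrum therefore shows a logarithmic contraction:

$$\nu_j=1+\rho-2\sqrt\rho\,\Big[\Big(1-\frac{\log K}{2K}\Big)\cos\frac{\pi j}K+O(K^{-1})\Big].$$

### 3.3 The ends of the spectrum

Let $r_0>r_1>\cdots$ be the zeros of $\mathrm{Ai}$. Let $r_0^*>r_1^*>\cdots$ be the roots of

$$\mathrm{Ai}'(r)+\frac\eta2\mathrm{Ai}(r)=0,\qquad \eta=2(s-1)K^{2/3}.\tag{21}$$

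When $\eta$ is bounded, it differs by $O(K^{-2/3})$ from the parameter $(\rho-1)K^{2/3}$ of [1]. We do not require it to be bounded.

**Theorem 3.** *(a) There are real-analytic functions $c_k$ on $\mathbb R$ such that, for fixed $j$ and $M$,*

$$K\mu_j=1+\sum_{k=1}^Mc_k(r_j^*)K^{-k/3}+O(K^{-(M+1)/3}).\tag{22}$$

*For $j\ge1$ this is uniform over all real $s$. For $j=0$ it is uniform when $\eta$ is bounded above. With $\eta$ and $r$ related by (21),*

$$c_1(r)=-r,\qquad c_2(r)=\frac8{15}r^2-\frac{9+4\eta r}{30(\eta^2/4-r)},\qquad c_3(r_j)=-\frac{32}{175}r_j^3-\frac{11}{140}.\tag{23}$$

*(b) Let $\rho$ be bounded above. There is $\eta_0>0$ such that, uniformly for $\eta\ge\eta_0$,*

$$\nu_0=\frac1{K-(\rho-1)^{-1}}+O\Big(\frac1{K^4(\rho-1)^4}\Big).\tag{24}$$

For fixed $\rho\ne1$ and fixed $j$, part (a) gives

$$\nu_j=(1-s)^2+s\Big[\frac1K-\frac r{K^{4/3}}+\frac{8r^2}{15K^{5/3}}-\Big(\frac{32}{175}r^3+\frac{11}{140}+\frac1{1-s}\Big)\frac1{K^2}\Big]+O(K^{-7/3}).\tag{25}$$

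Here $r=r_j$ if $\rho<1$, and $r=r_{j-1}$ with $j\ge1$ if $\rho>1$. Replacing $s$ by $-s$ on the right and taking $r=r_j$ gives $\nu_{K-1-j}$, for any fixed $\rho>0$.

The coefficients $c_1$ and $c_2$ agree with those found in [1]. For fixed $\rho>1$, the expansion of $\nu_0$ in [2] has one more explicit term than (24). The role of (24) is its uniformity as $\rho\downarrow1$; higher orders are supplied by Theorem 1.

### 3.4 Tail behavior of the unconditional density

The accuracy of the one-term approximation is measured by

$$\mathcal R(t)=\frac{p(t)}{w_0e^{-\nu_0t}},$$

which is at least 1 and is nonincreasing in $t$. Define

$$t_*=\frac{K^{3/2}}s\,\psi(\gamma),\qquad \gamma=\sqrt K\max(1-s,0),\qquad \psi(y)=\arctan y+\frac y{1+y^2},\tag{26}$$

$$H=2\cot\theta\,\arctan\Big(\frac{1-s}{1+s}\cot\frac\theta2\Big),\qquad H_j=H\big|_{\theta=\theta_j}.\tag{27}$$

**Theorem 4.** *Let $K\to\infty$, with $\rho=\rho(K)$ in a compact subset of $(0,\infty)$ and $t=t(K)\ge0$.*

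*(a) If $\eta\to+\infty$, then $\mathcal R(t)\to1$ uniformly in $t\ge0$.*

*(b) If $\eta$ is bounded above, then $\mathcal R(t)\to1$ if and only if $(t-t_*)/K^{4/3}\to+\infty$.*

*(c) If $\eta\to-\infty$, then*

$$w_0\sim\frac{(1-\rho)\,e^{-H_0}}{\nu_0K^{4/3}\mathrm{Ai}'(r_0)^2}.\tag{28}$$

*If moreover $s(t-t_*)/K^{4/3}\to\tau\in(0,\infty)$, then*

$$\mathcal R(t)\to\sum_{j\ge0}\frac{\mathrm{Ai}'(r_0)^2}{\mathrm{Ai}'(r_j)^2}\,e^{(r_j-r_0)\tau}.\tag{29}$$

*If the limit $\tau$ lies in $[-\infty,0]$, then $\mathcal R(t)\to\infty$.*

Together with (22), formula (28) confirms the prefactors in equations (36) and (37) of [1]. These concern fixed $\rho<1$ and $\rho=1+b/\sqrt K$ with $b<0$. In both cases, however, $t_*$ has order $K^{3/2}$. At $t=K^{7/5}$, for example, the one-term approximation is too small by an unbounded factor.

For fixed $\rho<1$ we have $t_*=\pi K^{3/2}/(2\sqrt\rho)+O(1)$. The next result describes the density before that time.

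**Theorem 5.** *Fix $0<\rho<1$, and let $p^{(\infty)}$ be the unconditional density for infinite capacity. As $K\to\infty$, uniformly in $t\ge0$,*

$$\frac{p(t)}{p^{(\infty)}(t)}=\frac12\operatorname{erfc}\Big(\frac{2\sqrt\rho\,t-\pi K^{3/2}}{\sqrt{6\pi}\,K^{5/4}}\Big)+o(1).\tag{30}$$

## 4 Derivations

### 4.1 The whole spectrum

Let $\Omega_d$ be the set of points within distance $d$ of the segment $[-i\theta,i\theta]$, and let $\|\cdot\|_d$ be the supremum norm on $\Omega_d$. For $x\in J$, either $0\le\theta\le2\pi/3$ or $\theta$ is imaginary and bounded. The function $\ell$ is analytic for $|\operatorname{Im}u|<2\pi$, and $4\pi/3+2<2\pi$. So $h$ is analytic and uniformly bounded on $\Omega_2$.

Off the segment, define

$$\widehat W(u)=(u-i\theta)^{-1/2+i\kappa}(u+i\theta)^{-1/2-i\kappa}=(u^2+\theta^2)^{-1/2}\exp\Big\{\frac\lambda2\int_{-1}^1\frac{dv}{u+i\theta v}\Big\},$$

with $\widehat W\sim1/u$ at infinity. Let

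$$I[f]=\frac1{2\pi i}\oint e^{mu}f(u)\widehat W(u)\,du,$$

where the loop encircles the segment counterclockwise.

Since $1-e^{-u}=ue^{-u/2+\ell(u)}$, equation (4) gives $e^{-u/2}G(e^{-u};x)=h(u)\widehat W(u)$. The function $G$ is analytic off the image of the segment under $z=e^{-u}$, and is $O(1/z)$ at infinity. Moving Cauchy's integral for $Q_n$ to a loop around that image gives

$$Q_n=I[h],\qquad Q_{n+1}=I[e^uh],\qquad m=n+\tfrac12.\tag{31}$$

We have $((u^2+\theta^2)\widehat W)'=(u-\lambda)\widehat W$. Integration by parts therefore yields $I[(u^2+\theta^2)g_k]=I[f_{k+1}]/m$. The case $g_k=1$ shows that $I[1]$ solves (12), so $I[1]=W$ and $I[u]=W'$. Iterating, we get

$$I[f]=\Sigma_N[f]+m^{-N}I[f_N].\tag{32}$$

We now bound the $f_k$. The number $\beta_k$ is the mean of $f_k'$ on the segment, so $|\alpha_k|+|\beta_k|\le C\|f_k\|_1$. For $1\le d\le2$ we have $|u^2+\theta^2|\ge1$ on $\partial\Omega_d$, and the maximum principle gives $\|g_k\|_d\le C\|f_k\|_d$. By Cauchy's estimate,

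$$\|f_{k+1}\|_{d'}\le\frac{C_0}{d-d'}\|f_k\|_d\qquad(1\le d'<d\le2).$$

Taking $k$ equal steps from $d=2$ to $d=1$ gives $\|f_k\|_1\le(C_0k)^k\|f\|_2$.

We also need a crude lower bound. For each $d>0$,

$$|W(m)|+|W'(m)|\ge c_d\,e^{(|\operatorname{Im}\theta|-d)m}\qquad(m\ge1,\ x\in J).\tag{33}$$

For real $\theta$, put $\mathcal E=W'^2+(\theta^2+d^2)W^2$. Equation (12) gives $|\mathcal E'|\le(d+C_d/m)\mathcal E$, and $\mathcal E(1)$ is bounded away from zero by compactness. This proves (33) in that case. For imaginary $\theta$ we have $\lambda>0$, and the Taylor coefficients of $W$ obey $(k+1)^2a_{k+1}=\lambda a_k+|\theta|^2a_{k-1}$. Hence $W(m)$ is at least the modified Bessel function $I_0(|\theta|m)$, and (33) follows again.

Let $E_k=(C_0k/m)^k$ and $N=\lfloor m/(e^2C_0)\rfloor$, so that $E_{k+1}\le E_k/e$ for $k<N$. Suppose $1\le M\le N/2$. We estimate $I[f_N]$ on $\partial\Omega_d$ with $d\le1$. Then (32) and (33) give

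$$|I[f]-\Sigma_M[f]|\le\big(CE_M+C_dE_Ne^{2dm}\big)\|f\|_2\,(|W|+|W'|).$$

Since $E_N\le E_Me^{-N/2}$, a small fixed $d$ yields

$$|I[f]-\Sigma_M[f]|\le(CM/m)^M\|f\|_2\,(|W|+|W'|).\tag{34}$$

With (31), this proves part (a).

For part (b), take $m=K-\frac12$. The matrix whose rows are $(\alpha_0,\beta_0)$ for $h$ and for $e^uh$ is bounded. Its determinant is

$$h(i\theta)h(-i\theta)\frac{\sin\theta}\theta=e^{-\lambda}.$$

So (34) with $M=1$ gives $|Q_K+iQ_{K-1}|\ge c(|W|+|W'|)$ for large $K$. Applying (34) again, the left side of (17) differs from $\Theta$ by at most $(C_1M/K)^M$, provided $M/K$ is small enough. The branches agree by (9).

Finally, $|Q_K|\le2|x||Q_{K-1}|+|Q_{K-2}|$, so (8) and (9) give $|\Theta'|\ge c$ on $J$. The root $x_j$ is at distance at least $\frac12$ from the ends of $J$. After enlarging $C$, the intermediate value theorem gives a solution of (17), and the mean value theorem gives the error bound. ∎

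### 4.2 The interior of the spectrum

Fix $\theta\in(0,\pi/2]$ and regard $W$, $P$ and $\Phi$ as functions of a variable $L=\theta m>2\kappa$. A dot denotes $d/dL$. Then

$$\ddot W+\dot W/L+P^2W=0,\qquad \Phi=\int_{2\kappa}^LP\,dL\le LP^3,$$

where the inequality follows from $\operatorname{artanh}P\ge P$.

Write $W=R\sin\chi$ and $\dot W=RP\cos\chi$ with $R>0$. Then

$$\dot\chi=P+b\sin2\chi,\qquad b=\frac12\frac d{dL}\log(LP)=\frac{1+P^2}{4LP^2}.$$

The function $q=b/P=(1+P^{-2})/(4LP)$ satisfies $\dot q\le-2bq$. Hence

$$\Big|\frac d{dL}\Big(\chi-\Phi+\frac q2\cos2\chi\Big)\Big|=\Big|\frac{\dot q}2\cos2\chi-qb\sin^22\chi\Big|\le|\dot q|.$$

It follows that $\chi-\Phi$ is within $3q/2\le1/\Phi$ of its limit at $L=\infty$.

To identify the limit we use the large-argument expansion of ${}_1F_1$ [14, §13.7]. For fixed $\kappa$, the function $W$ is a positive multiple of

$$L^{-1/2}\Big[\sin\Big(L-\kappa\log2L+\arg\Gamma(\tfrac12+i\kappa)+\frac\pi4\Big)+O(1/L)\Big],$$

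and the expansion may be differentiated. Also $\Phi=L-\kappa\log(2eL/\kappa)+O(\kappa^2/L)$. Therefore

$$\chi=\Phi+\frac\pi4+\arg\Gamma(\tfrac12+i\kappa)+\kappa\log\frac e\kappa+O(1/\Phi)\pmod{2\pi},\tag{35}$$

with an absolute constant in the error term.

Now take $m=K-\frac12$ and $M=1$ in (34). Here $\Sigma_1[f]=\operatorname{Re}f(i\theta)\,W+\operatorname{Im}f(i\theta)\,\dot W$, and $h(i\theta)$ has argument $\varphi=\kappa\log(\theta/\sin\theta)$. Apply this to $f=h$ and $f=(e^u-x)h$. After division by $|h(i\theta)|R$, the quantities $Q_{K-1}$ and $(Q_K-xQ_{K-1})/(P\sin\theta)$ become, respectively,

$$\cos\varphi\sin\chi+P\sin\varphi\cos\chi+O\Big(\frac1K\Big),\qquad \cos\varphi\cos\chi-\frac{\sin\varphi\sin\chi}P+O\Big(\frac1{LP}\Big).$$

Since $(1-P)\varphi\le2\kappa\varphi/L=O(1/L)$, these equal $\sin(\chi+\varphi)$ and $\cos(\chi+\varphi)$ up to $O(1/\Phi)$. So for $\Phi$ at least a large constant $\Phi_0$,

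$$\Psi:=\arg\Big(\frac{Q_K-xQ_{K-1}}{P\sin\theta}+iQ_{K-1}\Big)=\Phi+\sigma+\frac\pi4+O(1/\Phi)\pmod{2\pi}.\tag{36}$$

Choose $\Psi$ in the same interval $[k\pi,(k+1)\pi)$ as $\Theta$, which makes it continuous in $\theta$. Since $\Phi$ increases with $\theta$, the set $\{\Phi\ge\Phi_0\}$ is an interval $[\theta_*,\pi/2]$. At $\theta=\pi/2$, both $\Psi$ and $\Phi+\sigma+\pi/4$ equal $K\pi/2$. Hence (36) holds on this interval without any multiple of $2\pi$.

By Stirling's formula $\sigma$ is bounded, so $\Theta(\cos\theta_*)\le\Phi_0+C$. If $j_0$ is large, $j\ge j_0$ and $x_j\ge0$, then (9) forces $K\ge2j_0$ and $\theta_j\in[\theta_*,\pi/2]$. At $\theta_j$ we have

$$\Psi=j\pi+\operatorname{arccot}\frac{s-\cos\theta}{P\sin\theta}.$$

Thus $\Phi=j\pi+O(1)$, and (19) follows.

If also $j\ge aK$, then $\theta_j\ge c$ because $\Phi\le L$. Hence $P=1+O(1/K)$. Inserting the expansion of $\Phi$ above, and using $|\operatorname{arccot}(y/P)-\operatorname{arccot}y|\le|\log P|$, gives (20) for $x_j\ge0$. Equation (20) is invariant under $(\theta,s,j)\to(\pi-\theta,-s,K-1-j)$, so (7) gives the remaining case. ∎

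### 4.3 The ends of the spectrum

**The Airy expansion.** Put

$$\varepsilon=K^{-1/3},\qquad \mu=\varepsilon^3(1-\varepsilon X),\qquad n=K-1-\varepsilon^{-2}S,$$

with $X$ and $S$ real and bounded. Collapse the loop in $I[f]$ onto the segment and set $u=i\theta\tanh y$. This gives

$$I[f]=\frac{\cosh\pi\kappa}\pi\int_{-\infty}^\infty f(i\theta\tanh y)\,e^{i(m\theta-2\kappa)\tanh y-2i\kappa(y-\tanh y)}\,\frac{dy}{\cosh y}.\tag{37}$$

Here $2\kappa\sim\sqrt K$ and $m\theta-2\kappa=O(K^{1/6})$.

Move the path to $y=a-ib$, where $a$ is real and $b=\min(|a|/\sqrt3,\frac12)$. On this path $\cosh2a+\cos2b\ge2$, so

$$\operatorname{Im}(y-\tanh y)=-b+\frac{\sin2b}{\cosh2a+\cos2b}\le-cb^3.$$

Set $y=\varepsilon^2z/\theta$. The integrand is $O(e^{C|z|-c|z|^3})$ for $|a|\le1$, and $O(e^{-c\sqrt K-|a|})$ for $|a|>1$. So we may restrict to $|z|\le\varepsilon^{-1/6}$, with an error smaller than any power of $\varepsilon$.

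The quantities $\lambda$, $\theta^2/\varepsilon^3$ and $y^2$ are analytic in $\varepsilon$. Hence so is the exponent in (37), which equals $-i(X+S)z-iz^3/3+O(\varepsilon(1+|z|^5))$. Taylor expansion and termwise integration now give a complete expansion in powers of $\varepsilon$. Its coefficients are combinations of $\mathrm{Ai}(X+S)$ and $\mathrm{Ai}'(X+S)$ with polynomial factors. The same bounds apply to derivatives of the integrand, so the expansion may be differentiated in $X$ and $S$.

With $\mathcal A=2e^{-1/2}K^{-1/6}\cosh\pi\kappa$, the leading terms are

$$Q_n=\mathcal A\,[\mathrm{Ai}(X+S)+O(\varepsilon)],\qquad Q_{n+1}-Q_n=\varepsilon^2\mathcal A\,[-\mathrm{Ai}'(X+S)+O(\varepsilon)].\tag{38}$$

Since $dX/dx=2\varepsilon^{-4}$, equation (8) then gives

$$D=K^{5/3}\mathcal A^2\,[\mathrm{Ai}'(X)^2-X\mathrm{Ai}(X)^2+O(\varepsilon)].\tag{39}$$

Let $\Psi_K(X)=\arg(\varepsilon^{-2}(Q_K-Q_{K-1})+iQ_{K-1})$, taken in the same interval $[k\pi,(k+1)\pi)$ as $\Theta$. It has a complete expansion in $\varepsilon$ with analytic coefficients, and leading term $\Psi_\infty=\arg(-\mathrm{Ai}'+i\mathrm{Ai})$. We take $\Psi_\infty(0)\in(0,\pi)$, and the branches then agree by (10). Moreover $\Psi_\infty'<0$, because $\mathrm{Ai}'(X)^2-X\mathrm{Ai}(X)^2=\int_X^\infty\mathrm{Ai}^2>0$.

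By (9), the root $x_j$ is characterized by

$$\Psi_K(X)=j\pi+\operatorname{arccot}(\eta/2)=\Psi_\infty(r_j^*).$$

Thus $j$ and $s$ enter only through $r_j^*$. Under the hypotheses of part (a), $r_j^*$ stays in a compact set; for $j\ge1$ this is because $r_j<r_j^*<r_{j-1}$. The implicit function theorem, applied to a truncation of $\Psi_K$, gives (22) with $c_1=-r$.

**The coefficients.** From (13), $h(u)=h(0)e^{u/12}(1+O(\theta^2|u|+|u|^2))$. In (37) we have $u=O(\varepsilon^2|z|)$. Hence

$$Q_{K-1}=h(0)W(K-\tfrac5{12})+O(\varepsilon^4\mathcal A),\qquad Q_K-Q_{K-1}=h(0)W'(K-\tfrac5{12})+O(\varepsilon^4\mathcal A).\tag{40}$$

Put $\delta^{-3}=\lambda/\theta^2$ and $m=\delta^{-3}(1-\delta\xi)$. By (12), $V=(1-\delta\xi)^{1/2}W$ satisfies

$$V_{\xi\xi}=\big[\xi+\delta\xi^2+\delta^2(\xi^3-\tfrac14)+O(\delta^3)\big]V.$$

Substitution shows that $\zeta_\xi^{-1/2}\mathrm{Ai}(\zeta)$ solves this up to $O(\delta^3)$, where

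$$\zeta=\xi+\tfrac15\delta\xi^2+\delta^2\big(\tfrac{17}{175}\xi^3-\tfrac{11}{140}\big).$$

At each order, a solution that is a polynomial combination of $\mathrm{Ai}$ and $\mathrm{Ai}'$ is unique up to a multiple of $\mathrm{Ai}$. So this function agrees, up to a constant factor, with the expansion of $V$ obtained from (37).

At $m=K-\frac5{12}$ we therefore have

$$K-\tfrac5{12}=\delta^{-3}-\zeta\delta^{-2}+\tfrac15\zeta^2\delta^{-1}+\tfrac3{175}\zeta^3-\tfrac{11}{140}+O(\delta),\qquad \frac1\mu=\delta^{-3}+\tfrac5{12}+O(\delta^3).\tag{41}$$

Eliminating $\delta$ gives

$$K\mu=1-\zeta\varepsilon+\tfrac8{15}\zeta^2\varepsilon^2-\big(\tfrac{32}{175}\zeta^3+\tfrac{11}{140}\big)\varepsilon^3+O(\varepsilon^4).\tag{42}$$

For fixed $\eta$ and $r=r_j^*$, equations (6) and (40) give

$$\frac{\mathrm{Ai}'(\zeta)}{\mathrm{Ai}(\zeta)}=-\frac\eta2\Big(1+\frac4{15}\delta r\Big)-\frac3{10}\delta+O(\delta^2),\qquad\text{so}\qquad \zeta=r+\frac{(9+4\eta r)\,\delta}{30(\eta^2/4-r)}+O(\delta^2).$$

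With (42), this yields $c_2$. The value $r=r_j$ corresponds to $Q_{K-1}=0$. There $\zeta=r_j+O(\delta^3)$, and (42) yields $c_3(r_j)$. For fixed $s\ne1$, the root of (21) near a zero $r$ of $\mathrm{Ai}$ is $r+\varepsilon^2/(1-s)+O(\varepsilon^4)$. This gives (25).

**The isolated eigenvalue.** Let $Y=n+1$, where $n$ has the distribution $\rho^n/Z$. Since $-\mathbf B\mathbf 1=\mathbf p(0)$, self-adjointness gives

$$\sum_jw_j=E[1/Y],\qquad \sum_j\frac{w_j}{\nu_j}=1,\qquad \sum_j\frac{w_j}{\nu_j^2}=EY=K-\frac1{\rho-1}+\frac K{\rho^K-1}.$$

Put $\bar\nu=1/EY$. The numbers $\pi_j=\bar\nu w_j/\nu_j^2$ form a probability distribution on the $\nu_j$. Its mean is $\bar\nu$, and its variance is

$$v=\bar\nu^3E\big[(Y-EY)^2/Y\big]=O\big(K^{-4}(\rho-1)^{-2}\big).$$

For the last estimate we used that $K-Y$ is truncated geometric and that $\Pr[Y<K/2]\le e^{-cK^{1/3}}$.

By (10), $\nu_1\ge(s-1)^2+s/K$. Hence $\nu_1-\bar\nu\ge(s-1)^2/2$ for $\eta\ge\eta_0$. Expanding $\sum\pi_j(\nu_j-\nu_0)(\nu_j-\nu_1)\ge0$ gives Temple's inequality

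$$0\le\bar\nu-\nu_0\le\frac v{\nu_1-\bar\nu},$$

and (24) follows. ∎

### 4.4 Tail behavior of the unconditional density

By passing to subsequences, it suffices to prove Theorem 4 when $\eta$ has a limit in $[-\infty,\infty]$.

**The case $\eta\to+\infty$.** We keep the notation just introduced. For $j\ge1$ we have $\nu_j\le(\nu_j-\bar\nu)\nu_1/(\nu_1-\bar\nu)$. Also $p(0)\ge\bar\nu$. Therefore

$$\frac1{p(0)}\sum_{j\ge1}w_j\le v\Big(\frac1{\bar\nu}+\frac1{\nu_1-\bar\nu}\Big)^2=O(K^{-2/3}+\eta^{-6}).$$

So $\mathcal R(0)\to1$, which proves part (a).

**The case of a finite limit.** We denote the limit by $\eta$ as well. Now $t_*=O(K^{4/3})$, so we must show that $\mathcal R(t)\to1$ exactly when $t/K^{4/3}\to\infty$.

Fix $j$ and a large $S_0$, and let $n_0=\lfloor K-1-S_0K^{2/3}\rfloor$. By (10) with $n_0+1$ in place of $K$, the ratios $R_n(x_j)$ are positive for $n\le n_0+1$. Their recursion then shows, by induction, that they decrease in $n$. By (38), $R_{n_0+1}\ge1+(|\eta|+1)\varepsilon^2$ if $S_0$ is large enough. This geometric bound justifies dominated convergence in the sum $N_j$. From (38) and (39) we obtain

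$$\frac{ZK^{1/3}}{\rho^K}\,w_j\to\frac{\mathcal I_j^2}{\int_{r_j^*}^\infty\mathrm{Ai}^2},\qquad \mathcal I_j=\int_0^\infty e^{-\eta S/2}\mathrm{Ai}(S+r_j^*)\,dS.\tag{43}$$

We have $\mathcal I_0>0$ because $r_0^*>r_0$. We claim that $\mathcal I_j\ne0$ for some $j\ge1$.

- If $\eta\le0$, this holds for large $j$, because $\int_{-\infty}^\infty e^{-\eta y/2}\mathrm{Ai}(y)\,dy=e^{-\eta^3/24}\ne0$ [14, §9.10].
- If $\eta>0$, the functions $\mathrm{Ai}(S+r_j^*)$ form an orthogonal basis of $L^2(0,\infty)$, and $e^{-\eta S/2}$ is not a multiple of the first one.

Since $\nu_j-\nu_0$ has exact order $K^{-4/3}$, the condition $t/K^{4/3}\to\infty$ is necessary.

For sufficiency, let $y=1+t/K^2$ and $U_n(t)=e^{a(t)}y^{-(K-1-n)}$, where

$$a(0)=0,\qquad a'=\rho(y-1)+\frac1y-1-\frac1{Ky}.$$

The inequality $\frac1{n+1}\ge\frac1K+\frac{K-1-n}{K^2}$ gives $\mathbf U'\ge\mathbf B\mathbf U$. The off-diagonal entries of $\mathbf B$ are nonnegative, so the vector of survival probabilities satisfies $e^{t\mathbf B}\mathbf 1\le\mathbf U(t)$.

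Take $t_1=(|\eta|+1)K^{4/3}$. For $t\le t_1$ we have $a'=-1/K+O(K^{-4/3})$, so $a(t_1)=-\nu_0t_1+O(1)$. Summing over $n$ and using (43) gives

$$\sum_j\frac{w_j}{\nu_j}e^{-\nu_jt_1}\le CZ^{-1}\rho^KK^{2/3}e^{-\nu_0t_1}\le CKw_0e^{-\nu_0t_1}.$$

If $t-t_1\ge1/\nu_1$, then $\nu e^{-\nu(t-t_1)}$ decreases for $\nu\ge\nu_1$. Since $\nu_1\sim1/K$, we obtain

$$\mathcal R(t)-1\le Ce^{-(\nu_1-\nu_0)(t-t_1)}.$$

This proves sufficiency.

**The case $\eta\to-\infty$.** Now $s<1$, and all $x_j$ lie in $(-1,1)$ by (7) and (10). Put

$$F_t(x)=G(s;x)^2e^{-\nu t},\qquad a_j(t)=F_t(x_j)/D_j.$$

We shall compare $Zp(t)$ with $\sum_ja_j(t)$.

*Step 1: a quadrature inequality.* Let $\Delta(z)=1-2xz+z^2$. From (4),

$$\frac{\partial}{\partial z}\log G=\frac1{z\Delta(z)}-\frac1z.\tag{44}$$

Hence all $x$-derivatives of $\log G(s;x)$ of positive order are positive. It follows that $F_t$ and all its derivatives are nonnegative on $[-1,1]$. The Posse–Markov–Stieltjes inequalities [12, §I.5] then state that

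$$\sum_{j>k}a_j(t)\le\int_{-1}^{x_k}F_t\,\omega\,dx\le\sum_{j\ge k}a_j(t).\tag{45}$$

We recall the proof, since our nodes are not the usual Gauss nodes. The matrix $(\sqrt{(n+1)/D_j}\,Q_n(x_j))$ is orthogonal. So by (5), the weights $1/D_j$ integrate polynomials of degree at most $2K-2$ exactly.

Let $F=F_t\mathbf 1_{x\le x_k}$. Let $q$ be the polynomial of degree at most $2K-2$ that interpolates $F$ simply at $x_k$ and doubly at the other nodes. Then $F(x)-q(x)$ equals $(x-x_k)\prod_{j\ne k}(x-x_j)^2$ times the divided difference of $F$ on the nodes and $x$.

Let $y_1,\dots,y_l$ be those of these points, with multiplicity, at which $F$ was set to zero. The divided difference is $(-1)^l$ times that of $F_t(z)/\prod_i(y_i-z)$ on the remaining points. The latter is nonnegative, because this function has nonnegative derivatives there. Since $l$ is odd exactly when $x>x_k$, we get $q\ge F$. Using $\mathbf 1_{x<x_k}$ instead reverses the parity and the inequality. Integration gives (45).

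*Step 2: the size of the terms.* Equations (4), (5) and (27) give

$$F_t\,\omega=\frac{2e^{-H-\nu t}}{\nu\,(1+e^{-2\pi\kappa})}.\tag{46}$$

For fixed $j$ we have $r_j^*\to r_j$, and (39) gives $D_j\,\omega(x_j)\sim2K^{4/3}\mathrm{Ai}'(r_j)^2$. Hence, uniformly in $t$,

$$a_j(t)\sim\frac{e^{-H_j-\nu_jt}}{\nu_0K^{4/3}\mathrm{Ai}'(r_j)^2}.\tag{47}$$

Let $\beta=(1-s)/(1+s)$. From $\arctan y\le y$ and $\mu_0>1/K$ we get $H_0\le4\beta K\le-K\log\rho$. Also $K\nu_0\le C(1+\gamma^2)$. Thus

$$a_0(t)\ge c\,\rho^KK^{-1/3}(1+\gamma^2)^{-1}e^{-\nu_0t}.\tag{48}$$

*Step 3: replacing $N_j$ by $G(s;x_j)$.* Let $T(z)=\sum_{n\ge K}Q_n(x_j)z^n$, and put $T_j=T(s)=G(s;x_j)-N_j$. Summing (3) over $n\ge K$ and using (6), we find

$$\Delta T'-(2x_j-z)T=KQ_{K-1}(x_j)z^{K-1}(s-z).$$

Therefore

$$T_j=KQ_{K-1}(x_j)\int_0^s\frac{G(s;x_j)}{G(z;x_j)}\,\frac{z^{K-1}(s-z)}{\Delta(z)}\,dz.$$

On $[0,s]$ we have $\Delta(z)\ge(1-z)^2+z/K\ge\nu_*$, where $\nu_*=(1-s)^2+s/K$. By (44), the ratio of generating functions is then at most $(s/z)^{1/\nu_*-1}$. Since $K\nu_*-1\sim\gamma^2$, integration gives

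$$|T_j|\le\frac{s^KK\nu_*}{(K\nu_*-1)^2}\,|Q_{K-1}(x_j)|\le Cs^K\frac{1+\gamma^2}{\gamma^4}\,|Q_{K-1}(x_j)|.\tag{49}$$

Put $b_j=KQ_{K-1}(x_j)^2/D_j$, so that $\sum b_j=1$. By (8),

$$\frac{Q_{K-1}}{Q_K-sQ_{K-1}}=\sum_j\frac{b_j}{2(x-x_j)}.$$

Evaluating at $\mu=1/K$ and using (10) gives $\sum b_j/(\mu_j-1/K)\le1/(1-s)$. For $t\ge K^{4/3}$ we have $(\mu_j-1/K)e^{-(\nu_j-\nu_0)t}\le CK^{-4/3}$ for all $j$. Consequently

$$\sum_jb_je^{-(\nu_j-\nu_0)t}\le CK^{-5/6}/\gamma.$$

Let $\mathcal T(t)=\sum_jT_j^2D_j^{-1}e^{-\nu_jt}$. Combining the last bound with (48) and (49), we get for $t\ge K^{4/3}$

$$\frac{\mathcal T(t)}{a_0(t)}\le C\,\frac{(1+\gamma^2)^3}{K^{3/2}\gamma^9}\le C\big(|\eta|^{-9}+K^{-3/2}\big)\to0.$$

Minkowski's inequality in (11) now shows that, for these $t$,

$$Zp(t)\sim\sum_ja_j(t),\qquad Zw_0e^{-\nu_0t}\sim a_0(t).\tag{50}$$

Since $Z\sim1/(1-\rho)$, this and (47) prove (28).

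*Step 4: summation.* With $y=\cot(\theta/2)$ we have $H=(y-1/y)\arctan\beta y$ and $\mu=4/(1+y^2)$. Hence, for $y\ge1$,

$$-\frac{dH}{d\mu}=\frac{y^3}8\psi(\beta y)+O(y).$$

Since $\psi'(y)=2/(1+y^2)^2$, the function $\psi$ increases and $\psi(2\beta\sqrt K)=\psi(\gamma)+O(K^{-1/2})$. Therefore

$$-\frac{dH}{d\mu}\le st_*+O(K)\quad\text{for }\tfrac1K\le\mu\le2,\qquad -\frac{dH}{d\mu}=st_*+O(K^{7/6})\quad\text{for }\mu=\tfrac1K+O(K^{-4/3}).\tag{51}$$

Let $0<\tau<\infty$. Then $t\ge K^{4/3}$ for large $K$, because $t_*/K^{4/3}\to\infty$. By (22), (47) and the second part of (51), each ratio $a_j/a_0$ tends to the $j$th term of (29).

To control the remaining terms, split the integral in (45) at $x=0$. By (46) and the first part of (51), for fixed $k$ and large $K$,

$$\sum_{j>k}a_j(t)\le F_t(0)+\frac1{\nu_0}\int_{\mu_k}^2e^{-H-\nu t}\,d\mu\le F_t(0)+\frac C\tau\,e^{(r_k-r_0)\tau/2}a_0(t).$$

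By (48), $F_t(0)\le e^{-(1+\rho)t}=o(a_0(t))$. Letting $K\to\infty$ and then $k\to\infty$, and using (50), proves (29).

The series in (29) exceeds 1 and tends to 1 as $\tau\to\infty$. It diverges as $\tau\downarrow0$, because $\mathrm{Ai}'(r_j)^2=O(j^{1/3})$. Since $\mathcal R$ is monotone in $t$, the remaining statements of parts (b) and (c) follow. ∎

### 4.5 Comparison with the infinite capacity queue

Fix $\rho<1$. The spectral representation of [6] reads

$$p^{(\infty)}(t)=(1-\rho)\int_{-1}^1F_t\,\omega\,dx.$$

By (49) and $\sum b_j=1$, we have $\mathcal T(t)\le C\rho^Ke^{-\nu_0t}$. By (47), $a_0(t)\ge e^{-C\sqrt K-\nu_0t}$. So (50) now holds uniformly for all $t\ge0$.

Let $\Pi_t$ be the probability measure proportional to $F_t\,\omega\,dx$. As $\mu\to0$,

$$H=\pi\mu^{-1/2}-\frac{1+s}{1-s}+O(\sqrt\mu).$$

Hence the density of $\Pi_t$ in $\mu$ is proportional to $B(\mu)\exp(-\pi\mu^{-1/2}-st\mu)$. Here $B$ is bounded, does not depend on $t$, and has a positive limit at 0.

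For $0\le y\le K^{-5/4}$, the geometric mean of this density at $\mu_0\pm y$ is at least $c$ times its value at $\mu_0$, whatever $t$ may be. Therefore

$$\int_{-1}^1F_t\,\omega\,dx\ge cK^{-5/4}(F_t\,\omega)(x_0)\ge cK^{1/12}a_0(t).$$

Now (45) with $k=0$, together with (50), gives

$$\frac{p(t)}{p^{(\infty)}(t)}=\Pi_t(\mu\ge\mu_0)+o(1)\qquad\text{uniformly in }t\ge0.$$

Fix a real $y$, and set

$$2st=\pi K^{3/2}-y\sqrt{3\pi}\,K^{5/4},\qquad \mu=\frac1K+\frac{2z}{\sqrt{3\pi}\,K^{5/4}}.$$

Apart from an additive constant, the exponent $-\pi\mu^{-1/2}-st\mu$ converges to $yz-z^2/2$. It is concave in $z$, so dominated convergence applies. The point $\mu_0$ corresponds to $z=O(K^{-1/12})$. Thus

$$\Pi_t(\mu\ge\mu_0)\to\tfrac12\operatorname{erfc}(-y/\sqrt2).$$

The left side is monotone in $t$, since the $\Pi_t$ form an exponential family. The limit is a continuous distribution function in $y$. Hence the convergence is uniform, which proves (30). ∎

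## 5 Numerical studies

For moderate $K$ it is preferable to use (41) without inverting the series. With $r$ as in (25), we solve

$$K-\frac5{12}+\frac1{1-s}=y^3-ry^2+\frac{r^2}5y+\frac{3r^3}{175}-\frac{11}{140},\qquad\text{and set}\qquad \nu\approx(1-s)^2+\frac s{y^3+5/12}.\tag{52}$$

This agrees with (25) up to $O(K^{-7/3})$. The table compares it with the exact values and the four-term approximations of $\nu_1$ for $\rho=4$, both taken from Table 2 of [1].

| $K$ | Exact | Four terms [1] | Formula (52) |
|---|---|---|---|
| 10 | 1.63464 | 1.54268 | 1.63073 |
| 30 | 1.14728 | 1.13696 | 1.14664 |
| 50 | 1.07753 | 1.07398 | 1.07735 |
| 100 | 1.03362 | 1.03278 | 1.03359 |

In each row the error is reduced by a factor of more than 15.

The limit (29) should not be expected to be accurate at small capacities, since the error in (51) shifts $\tau$ by $O(K^{-1/6})$. For the capacities $K\le20$ in Table 3 of [1], the scales $K^{3/2}$ and $K^{4/3}$ differ by a factor below 1.7. Those computations therefore cannot distinguish between them.
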